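# The Cost of Exactness in Distributed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms that sample approximately from a weighted local constraint satisfaction problem (CSP) have repeatedly been made exact at little cost. In particular, Pemmaraju and Sobel turn distributed Markov chains into $O(\log n)$-round exact samplers in which every vertex knows when its output is final. We show that exactness can be exponentially more expensive than approximation. We work in the LOCAL model, with private randomness, unbounded local computation, and vertices that know the instance.

At any fixed, sufficiently low temperature, the Ising model on an $n$-vertex square grid with one side pinned can be sampled within total variation distance $\epsilon$ in $O(\log (n/\epsilon))$ rounds, but its exact round complexity is $\Theta(n^{1/4}\log^{1/2} n)$. For the hardcore model with fixed $\Delta\ge 6$ and fixed fugacity $\lambda\ge C/\Delta$, where $C$ is an absolute constant, we give graphs of degree at most $\Delta$ with the same approximate bound and exact complexity $\Theta((n\log n)^{1/3})$. Finally, every weighted local CSP with at most $n$ labels that can be sampled in $O(\log(n/\epsilon))$ rounds for every $\epsilon$ can be sampled exactly in $O(\sqrt n\log^{5/2}n)$ rounds. Some such CSPs need $\Omega(\sqrt{n\log n})$ rounds.

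**Keywords:** Distributed Sampling, Perfect Sampling, Lower Bounds, Contour Models

## 1 Introduction

In a distributed sampling problem, each vertex of a network outputs a label, and the labels together must follow a prescribed distribution $\pi$. For many weighted local CSPs, distributed Markov chains come within total variation distance $\epsilon$ of $\pi$ in $O(\log(n/\epsilon))$ rounds [7, 10].

Pemmaraju and Sobel [16] removed the error by using coupling from the past and bounding chains. Under a contraction condition, they sample exactly in $O(\log n)$ rounds with high probability. The condition covers the hardcore model with fugacity $\lambda\le\alpha/\Delta$ for any constant $\alpha<1$. They also point out that earlier exact samplers gave weaker guarantees. The sampler of Feng and Yin [8] may fail. In that of Guo, Jerrum, and Liu [12], a vertex cannot tell whether its label will still change.

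We ask how far this program can go. Is a fast approximate sampler enough to guarantee a fast exact one? Does it cost anything for vertices to know that they are done? We show that the first answer is no and the second is yes, already for the Ising and hardcore models, and we determine the cost.

*Comparable Results.* Feng and Yin [8] proved that approximate and exact sampling are equivalent up to polylogarithmic factors, provided that the approximate sampler works under *every* feasible pinning of labels. Their exact samplers may fail, and Fu, Jiang, and Yin [11] remove such failures with polylogarithmic overhead. Dani, Schager, and de Vos [6] sample colorings of trees exactly, matching the lower bound for approximate sampling. Our lower bounds show that the assumption about pinnings in [8] cannot be dropped. Our general upper bound does not use it. We know of no earlier superpolylogarithmic separation between approximate and exact sampling in the LOCAL model. The closest results concern infinite lattices and are discussed in Section 2.2.

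### 1.1 Main Results

Throughout, the vertices know the instance and their own positions in it. This strengthens the lower bounds, and it is an assumption in the upper bounds. Our algorithms use large messages and unbounded local computation.

1. **The Ising model on the grid** (Theorem 5). Pin one side of the square grid and fix a sufficiently low temperature. Approximate sampling then takes $O(\log(n/\epsilon))$ rounds for every $\epsilon$, while exact sampling takes $\Theta(n^{1/4}\log^{1/2}n)$ rounds. The exact complexity is therefore polynomial, but well below the diameter.

2. **The hardcore model** (Theorem 6). There is an absolute constant $C$ such that, for fixed $\Delta\ge6$ and $\lambda\ge C/\Delta$, the same two bounds hold on a family of bipartite graphs of degree at most $\Delta$. On a second family, the approximate bound is unchanged and the exact complexity is $\Theta((n\log n)^{1/3})$. So the gap appears within a constant factor of the range treated in [16].

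3. **Knowing when to stop.** These lower bounds also apply to samplers that may fail, as in [8]. In contrast, the same instances have $O(\log n)$-round samplers whose labels settle on an exact sample without the vertices knowing when, as in [12]. The termination guarantee of [16] can thus cost an exponential increase in rounds.

4. **The worst case** (Theorems 1 and 2). For any weighted local CSP with at most $n$ labels, a $T$-round sampler with error $e^{-s}$, where $T\ge1$, yields an exact sampler that takes $O((T+\frac{n\log n}{s})\log^2 n)$ rounds. The dependence on $n/s$ is necessary up to logarithmic factors. Among such CSPs with $O(\log(n/\epsilon))$-round samplers for every $\epsilon$, the worst exact complexity lies between $\Omega(\sqrt{n\log n})$ and $O(\sqrt n\log^{5/2}n)$.

The exponent $1/4$ has a short explanation. On the $N\times N$ grid, most spins oppose the pinned side with probability $e^{-\Theta(N)}$. A $T$-round exact sampler can produce this outcome only if about $(N/T)^2$ independent regions each do something of probability $N^{-\Omega(1)}$. This forces $T=\Omega(\sqrt{N\log N})$. Our matching algorithm makes regions wait at random, and it produces a large reversed area only when all the affected regions happen to be waiting.

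## 2 Technical Preliminaries

### 2.1 Samplers for Weighted Local CSPs

Let $G=(V,E)$ be a connected graph with $n\ge3$ vertices, and let $L$ be a finite label set. A *weighted local CSP* gives each labeling in $L^V$ a weight that is a product of nonnegative constraints. Each constraint depends on a vertex set of diameter at most $k$, where $k\ge1$ is a constant. Distances and diameters are measured in $G$. The distribution $\pi$ is proportional to the weight.

Each vertex has an independent random *seed*, which it can split into countably many independent parts. Whatever a vertex does in the first $T$ rounds is a function of the seeds within distance $T$ of it. We distinguish four kinds of sampler.

- An *$\epsilon$-sampler* stops after a fixed number of rounds. Its output is within total variation distance $\epsilon$ of $\pi$.
- In an *exact sampler* [16], every vertex almost surely outputs a label at some point and never changes it. The labeling has law $\pi$. A vertex may keep relaying messages after it has output.
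- A *certified sampler* [8] stops after a fixed number of rounds, and each vertex outputs a label or $\bot$. It *succeeds* if no vertex outputs $\bot$. Conditioned on success, the labeling has law $\pi$.
- In a *stabilizing sampler* [12], vertices hold tentative labels that eventually stop changing. The limit has law $\pi$, and the running time is the round of the last change.

"With high probability" means with probability at least $1-1/n$. We say that $\pi$ *requires $T$ rounds* if, with fewer than $T$ rounds, no exact sampler finishes with probability at least $1/2$ and no certified sampler succeeds with probability at least $1/2$. The *exact complexity* is $\Theta(f)$ if $\pi$ requires $\Omega(f)$ rounds and some exact sampler finishes in $O(f)$ rounds with high probability.

### 2.2 Related Work on Lower Bounds

The $\Omega(\log n)$ and $\Omega(\mathrm{diam})$ bounds of [7, 12] come from correlations between distant vertices. They apply to approximate samplers too, so they do not separate the two tasks.

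Van den Berg and Steif [2] proved that the plus phase of the low-temperature Ising model on $\mathbb Z^d$ is not a finitary factor of an i.i.d. process. Their argument builds on Marton and Shields [15]: large deviations are too likely in the plus phase to arise from a finitary factor. See [4] for recent concentration results of this kind. Lemma 1 below is a finite, quantitative form of their idea. Ray and Spinka [17] showed that the *gradient* of the low-temperature Ising model is a finitary factor. These results do not give round complexities on finite graphs, and they have no counterpart to our matching exact samplers.

## 3 A Lower Bound for Exact Samplers

The following lemma holds for any distribution $\pi$ on labelings of $G$.

**Lemma 1.** *Let $W_1,\dots,W_m$ be vertex sets at pairwise distance greater than $6T$. Let $E_i$ be an event determined by the labels on $W_i$, with $\pi(E_i)\le1/m$. Suppose that, with probability at least $1/2$, an exact sampler finishes or a certified sampler succeeds within $T$ rounds. Then*
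$$\pi(E_1\cap\dots\cap E_m)\le 2(4/m)^m .$$

*Proof.* Let $D_i$ be the event that all vertices of $W_i$ have output labels by round $T$ and these labels satisfy $E_i$.

For an exact sampler, let $U_i$ be the event that some vertex of $W_i$ has no output by round $T$. The pairs $(D_i,U_i)$ depend on disjoint sets of seeds. Hence $\prod_i(1-P(U_i))\ge1/2$, which gives $\sum_iP(U_i)\le\ln2<1$. Outputs are final, so $P(D_i)\le\pi(E_i)\le 1/m$. If the final labeling satisfies $E_i$, then $D_i\cup U_i$ has occurred. By independence and the AM–GM inequality,
$$\pi\Big(\bigcap_iE_i\Big)\le\prod_i\Big(\frac1m+P(U_i)\Big)\le(2/m)^m .$$

For a certified sampler, let $U_i$ instead be the event that some vertex within distance $2T$ of $W_i$ outputs $\bot$. These events are independent, so again $\sum_iP(U_i)<1$. Let $G_i$ be the event that no vertex farther than $2T$ from $W_i$ outputs $\bot$. It is independent of $D_i$ and has probability at least $1/2$. Therefore
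$$\tfrac12P(D_i)\le P(D_i\cap G_i)\le P(D_i\cap\text{success})+P(U_i)\le\frac1m+P(U_i).$$
The events $D_i$ are independent, so $\pi(\bigcap_iE_i)\le2\prod_iP(D_i)\le2(4/m)^m$. ∎

The *comb* $C(K,N)$ has vertices $(j,y)$ for $1\le j\le K$ and $0\le y<N$. Its edges join $(j,y)$ to $(j,y+1)$ and $(j,0)$ to $(j+1,0)$. The vertices with a given $j$ form a *tooth*, and $(1,0)$ is the *root*.

**Theorem 1.** *For every sufficiently large integer $s$ and every $N\ge2$, there is a two-label weighted local CSP on the comb with $K=\lceil 2s/\ln s\rceil$ that has a zero-round $e^{-s}$-sampler and requires $N/4=\Omega(n\log s/s)$ rounds. If $N=s$, it has an $O(\log(n/\epsilon))$-round $\epsilon$-sampler for every $\epsilon\in(0,1)$ and requires $\Omega(\sqrt{n\log n})$ rounds.*

*Proof.* Use labels $\{0,1\}$ and force adjacent vertices to agree. At the root, give label $1$ weight $e^{-s}$ and label $0$ weight $1$. Outputting $0$ everywhere has error less than $e^{-s}$.

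The tips of the teeth are at pairwise distance at least $2N-1$, which exceeds $6T$ when $T<N/4$. Let $E_i$ be the event that tip $i$ has label $1$. These events coincide and have probability $1/(1+e^s)\le 1/K$. Lemma 1 would give $1/(1+e^s)\le2(4/K)^K$. This is false for large $s$, because $K\ln(K/4)=(2-o(1))s$.

If $N=s$, then $n=\Theta(s^2/\log s)$, so $s=\Theta(\sqrt{n\log n})$. For $\epsilon<e^{-s}$, the root can draw its label and broadcast it in $O(s)=O(\log(1/\epsilon))$ rounds. ∎

## 4 From Approximate to Exact Sampling

This section shows that Theorem 1 is tight up to logarithmic factors. The plan is to run an approximate sampler on a small separator and let each separator vertex wait with a small probability. In the rare event that all of them wait, they can correct the error together. This suffices for outcomes that are much more likely than $\epsilon$. The main work is to detect the other outcomes locally.

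### 4.1 Decompositions

We use standard ball growing [1, 14].

**Lemma 2.** *Let $W\subseteq V$, $h\ge1$ and $0<\rho\le1$. Then $W$ can be partitioned into a set $S$ with $|S|\le\rho|W\setminus S|$ and parts of diameter at most $4h(\ln n)/\rho$ at pairwise distance greater than $h$.*

*Proof.* Join two remaining vertices of $W$ if they are within distance $h$ in $G$. In this auxiliary graph, grow balls $B_r$ around a vertex until $|B_{r+1}|\le(1+\rho)|B_r|$. This happens for some $r\le\ln n/\ln(1+\rho)\le2(\ln n)/\rho$. Make $B_r$ a part, put $B_{r+1}\setminus B_r$ into $S$, delete both, and repeat. ∎

Fix a weighted local CSP with $|L|\le n$ and a $T$-round $\epsilon$-sampler for it, where $T\ge1$. We use Lemma 2 in two ways.

First, take $W=V$, $h=k$ and $\rho=1/(T\ln n)$. This gives a *separator* $S$ with $|S|\le n/(T\ln n)$ and *pieces* of diameter $O(T\log^2n)$. No constraint meets two pieces. So, given the labels on $S$, the pieces are independent under $\pi$, and each depends only on the labels of $S$ within distance $k$ of it. If $S$ is empty, there is a single piece and it can be sampled directly. Assume from now on that $S\ne\emptyset$.

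Second, take $h=2T$ and $\rho=1$. Apply the lemma to $V$, then to the leftover set, and so on, using a new color each time. This partitions $V$ into *clusters* of diameter $O(T\log n)$ with $\chi\le\log_2n+1\le3\ln n$ colors. Clusters of the same color are more than $2T$ apart. Let $S_C$ be the set of separator vertices within distance $T$ of cluster $C$. These sets are disjoint within each color, so
$$\sum_C|S_C|\le\chi|S|.\tag{1}$$

### 4.2 Detecting Unlikely Outcomes

Let $\omega$ denote the seeds of the approximate sampler, let $\Phi(\omega)\in L^S$ be its output on $S$, and let $\nu$ be the law of $\Phi$.

Consider the following thought experiment, started from $\omega$. Visit each cluster once, in order of color. At cluster $C$, let $p_C$ be the probability that fresh seeds on $C$ would leave the output on $S_C$ unchanged, with all other seeds held at their current values. Redraw the seeds on $C$ conditioned on that event. If $p_C=0$, leave them as they are. Call $C$ *tight* if $p_C<n^{-6|S_C|}$.

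No step changes $\Phi$. Each step resamples from a conditional distribution, so when $\omega$ is random the seeds keep their original joint law throughout. Given the seeds outside $C$, the number $p_C$ is the probability of the pattern observed on $S_C$. There are at most $n^{|S_C|}$ patterns, and $p_C=1$ if $S_C$ is empty. Thus $P(C\text{ is tight})\le n^{-5}$.

Call $C$ *suspicious* if $P(C\text{ is tight}\mid\omega)>1/(2n)$. By Markov's inequality, this has probability at most $2n^{-4}$.

The step at $C$ reads only seeds within distance $2T$ of $C$, and none of these belongs to another cluster of the same color. By induction over the colors, whether $C$ is suspicious depends only on the part of $\omega$ within distance $O(T\log^2n)$ of $C$.

Now let each vertex of $S$ raise a *flag* with probability $q=n^{-3}$, independently of everything else. Define a partial labeling $Y\in(L\cup\{\bot\})^S$ by
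$$Y_v=\begin{cases}\bot&\text{if $v$ is flagged, or $v\in S_C$ for a suspicious $C$,}\\ \Phi_v(\omega)&\text{otherwise.}\end{cases}$$
For a partial labeling $y$, let $[y]\subseteq L^S$ be the set of its completions.

### 4.3 Analysis

**Lemma 3.** *If $P(Y=y)>0$, then $\nu([y])\ge\eta$, where $\eta=\frac12n^{-6\chi|S|}$.*

*Proof.* Fix seeds $\omega$ that can give $Y=y$. Let $\mathcal C$ be the set of clusters within distance $T$ of some vertex that $y$ labels. The event $E=\{\Phi\in[y]\}$ depends only on the seeds in these clusters, and none of these clusters is suspicious.

Run the experiment from $\omega$. By a union bound, with probability at least $1/2$ no cluster of $\mathcal C$ is tight. The final seeds always satisfy $E$.

The history before the step at $C$ determines $p_C$. If $C$ is not tight, the conditional law of its new seeds is at most $n^{6|S_C|}$ times the law of fresh seeds. These new seeds are never changed again. Multiplying the bounds over the steps at $\mathcal C$ and using (1), we get
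$$\tfrac12\le P(\text{final seeds satisfy }E,\ \text{no }C\in\mathcal C\text{ is tight}\mid\omega)\le n^{6\chi|S|}\,P(\text{fresh seeds satisfy }E).$$
The last probability is $\nu([y])$. ∎

**Theorem 2.** *Suppose a weighted local CSP with at most $n$ labels has a $T$-round $\epsilon$-sampler, where $T\ge1$ and $\epsilon\le\exp(-30n\ln n/T)$. Then it has an exact sampler that finishes in $O(T\log^2n)$ rounds with high probability.*

*Proof.* Let $\pi_S$ be the marginal of $\pi$ on $S$. We first couple $Y$ with some $X\sim\pi_S$ so that $X\in[Y]$. By the weighted form of Hall's theorem [19], such a coupling exists if every set $\mathcal A$ of possible values of $Y$ satisfies
$$P(Y\in\mathcal A)\le\pi_S(A),\qquad\text{where }A=\bigcup_{y\in\mathcal A}[y].$$
This is trivial if $\mathcal A$ is empty or contains the all-$\bot$ labeling. Otherwise, $Y\in\mathcal A$ implies that $\Phi\in A$ and that some vertex is unflagged. These two events are independent. Moreover,
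$$q^{|S|}\eta\ge n^{-10\chi|S|}\ge\exp(-30n\ln n/T)\ge\epsilon .$$
Lemma 3 gives $\nu(A)\ge\eta$, so
$$P(Y\in\mathcal A)\le(1-q^{|S|})\,\nu(A)\le\nu(A)-\epsilon\le\pi_S(A).$$

The algorithm computes $Y$ in $O(T\log^2n)$ rounds. Each $v\in S$ with $Y_v\ne\bot$ outputs $Y_v$. Each piece with no $\bot$ within distance $k$ draws its labels from their conditional distribution and outputs them. For this it uses an unused part of the seed of one of its vertices.

All other vertices wait until they have learned every seed. Using an unused part of one fixed vertex's seed, they all draw the same $X$ from the coupling, conditioned on $Y$. The remaining separator vertices output their labels in $X$, and the remaining pieces are filled in as before.

The output on $S$ is $X\sim\pi_S$. Given $X$, the pieces are independent and have the correct conditional laws. Hence the output has law $\pi$. A vertex waits only if there is a flag or a suspicious cluster, which has probability at most $n^{-2}+2n^{-3}\le1/n$. ∎

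A sampler can always be padded with idle rounds. So a $T$-round sampler with error $e^{-s}$ gives an exact sampler with $O((T+\frac{n\log n}{s})\log^2n)$ rounds. Taking $s=\sqrt{n\ln n}$ gives the following.

**Corollary 1.** *If a weighted local CSP with at most $n$ labels has an $O(\log(n/\epsilon))$-round $\epsilon$-sampler for every $\epsilon$, then it has an exact sampler that finishes in $O(\sqrt n\log^{5/2}n)$ rounds with high probability.*

## 5 Distributed Contour Sampling

The CSP in Theorem 1 relies on rigid constraints. We now develop the tools needed for the Ising and hardcore models.

### 5.1 Contour Models

Let $N$ be large and let $1\le K\le N/\ln N$. The *book* $G(K,N)$ is the Cartesian product of $C(K,N)$ with a path on $N$ vertices. Its vertices, called *sites*, are the triples $(j,y,x)$ with $(j,y)$ in the comb and $0\le x<N$. The sites with a given $x$ form a *layer*, and those with a given $(j,y)$ form a *column*. Let $B$ be the column of the root.

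The book is a subgraph of $\mathbb Z^3$. It has $n=KN^2\le N^3$ sites, degree at most $5$, and diameter at most $4N$. For $K=1$ it is the $N\times N$ grid, and $B$ is one side.

A *configuration* is a map $\sigma:V\to\{+1,-1\}$ that equals $+1$ on $B$. For $I\subseteq V$, let $\partial I$ be the set of edges leaving $I$. Two edges are *close* if they have endpoints that are equal or adjacent.

A *contour* is a nonempty edge set $\gamma=\partial I$, with $I\cap B=\emptyset$, that is connected under closeness. The set $I=I(\gamma)$ is determined by $\gamma$. The *shadow* $\hat\gamma$ consists of $I(\gamma)$ and the endpoints of the edges of $\gamma$. Two contours are *compatible* if no edge of one is close to an edge of the other. In particular, a contour is incompatible with itself.

An edge set has the form $\partial I$ with $I\cap B=\emptyset$ exactly when it meets every 4-cycle in an even number of edges and has no edge inside $B$. To recover $I$, take the sites whose path to $B$ within their layer uses an odd number of these edges. The 4-cycle condition then accounts for the column edges, by induction from the root.

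The edges of a 4-cycle are pairwise close. Hence the components, under closeness, of the set of edges on which $\sigma$ disagrees are contours. Call this family $\Gamma(\sigma)$. The map $\sigma\mapsto\Gamma(\sigma)$ is a bijection onto the pairwise compatible families. We have $\sigma_v=-1$ exactly when $v\in I(\gamma)$ for an odd number of $\gamma\in\Gamma(\sigma)$.

A *contour model* is a distribution $\mu$ on configurations with two properties.

- **(C1)** $\mu(\sigma)$ is proportional to $\prod_{\gamma\in\Gamma(\sigma)}w(\gamma)$, where $0<w(\gamma)\le e^{-21|\gamma|}$.
- **(C2)** For some constant $a>0$, reversing all spins outside $B$ multiplies $\mu(\sigma)$ by at least $e^{-aN}$.

**Lemma 4.** *The shadow of a contour $\gamma$ has diameter at most $4|\gamma|$. In a contour model, every site $v$ satisfies*
$$\sum_{\gamma:\,v\in\hat\gamma}w(\gamma)e^{2|\gamma|}\le\frac1{100}.\tag{2}$$

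*Proof.* Let $\ell=|\gamma|$. The first claim is trivial if $\ell\ge N$, so assume $\ell<N$. The endpoints of $\gamma$ are within distance $2\ell-1$ of each other. Let $u\in I(\gamma)$. The layer of $u$ is connected and meets $B$, so it contains an edge of $\gamma$. Some layer contains no edge of $\gamma$ and is therefore disjoint from $I(\gamma)$. It follows that the column of $u$ also contains an edge of $\gamma$. So any two sites of $\hat\gamma$ are within $2\ell$ in the comb and within $2\ell$ in the $x$ coordinate.

A contour of size $\ell$ with $v\in\hat\gamma$ therefore contains one of at most $5(8\ell+1)^3\le e^{9\ell}$ edges near $v$. In a graph of degree at most $D$, a vertex lies in at most $(eD)^\ell$ connected sets of size $\ell$ [3]. Each edge of the book is close to at most $50$ edges, so it lies in at most $(50e)^\ell\le e^{5\ell}$ contours of size $\ell$. The sum in (2) is thus at most $\sum_{\ell\ge1}e^{(9+5+2-21)\ell}<1/100$. ∎

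For the hardcore model, sites will need to output more than their spins. Give each site and each contour an independent random *mark*. A *decorated label* of $v$ is any function of the mark of $v$, the contours of $\Gamma(\sigma)$ whose shadows contain $v$, and the marks of those contours. The spin $\sigma_v$ is one example.

### 5.2 Coupling From the Past for Contours

We use the birth-and-death construction of Fernández, Ferrari, and Garcia [9]. Independently for each contour $\gamma$, *copies* of $\gamma$ are born at the times of a Poisson process of rate $w(\gamma)$ on $\mathbb R$. Each copy lives for an independent exponential time with mean $1$. A copy is *accepted* if no accepted copy of an incompatible contour is alive at its birth. Almost surely there are arbitrarily early times at which no copy is alive, so this rule is well defined.

The living accepted copies form a stationary, irreducible Markov chain on compatible families. It adds a compatible contour $\gamma$ at rate $w(\gamma)$ and removes each contour at rate $1$. By detailed balance and (C1), its state at time $0$ is distributed as $\Gamma(\sigma)$ for $\sigma\sim\mu$. Let $X_v$ be the resulting decorated label of $v$. The copies and the mark of each contour are generated from the seed of a designated endpoint.

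A *lineage* of $v$ is a sequence of copies, of contours $\gamma_1,\dots,\gamma_h$, such that:

- the first copy is alive at time $0$, and $v\in\hat\gamma_1$;
- each subsequent copy is incompatible with its predecessor, was born earlier, and is alive at its predecessor's birth.

If the last copy is born at time $-\tau$, the *length* of the lineage is $\tau/2+\sum_i|\gamma_i|$. Apart from marks, $X_v$ depends only on the copies in lineages of $v$.

If $\sum_i|\gamma_i|<t$, then all endpoints of the $\gamma_i$ lie within distance $4t$ of $v$. Indeed, $\gamma_1$ lies within distance $4|\gamma_1|$, and each later $\gamma_i$ adds at most $2|\gamma_i|$.

**Lemma 5.** *The probability that $v$ has a lineage of length at least $t$ is at most $e^{-t}$.*

*Proof.* Copies of $\gamma$ that are alive at a given time have age $u$ with intensity $w(\gamma)e^{-u}\,du$, and $\int_0^\infty e^{-u}e^{u/2}\,du=2$. The copies in a lineage are distinct. By the Mecke formula for Poisson processes, the expected sum of $e^{\text{length}}$ over all lineages of $v$ is therefore
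$$\sum_{h\ge1}\ \sum_{\gamma_1,\dots,\gamma_h}\ \prod_{i=1}^h2w(\gamma_i)e^{|\gamma_i|},$$
where $v\in\hat\gamma_1$ and consecutive contours are incompatible.

A contour incompatible with $\gamma$ has an endpoint in a set of at most $10|\gamma|$ sites. By (2),
$$\sum_{\gamma'\text{ incompatible with }\gamma}2w(\gamma')e^{2|\gamma'|}\le|\gamma|/5\le e^{|\gamma|}/5 .$$
Insert an extra factor $e^{|\gamma_h|}$ and sum over $\gamma_h,\dots,\gamma_1$ in that order. This bounds the $h$-th term by $\frac1{50}5^{-(h-1)}$. The total is less than $1$, and Markov's inequality finishes the proof. ∎

Let $X_v^t$ be the label that $v$ would receive if we kept only the contours that have fewer than $t$ edges and lie within distance $4t$ of $v$. It can be computed in $4t$ rounds. If every lineage of $v$ has length less than $t$, then $X_v^{t'}=X_v$ for all $t'\ge t$.

### 5.3 Hiding Long Contours

A site cannot safely output $X_v^t$, because it may lie inside a long contour that it cannot see. We will generate long contours only when every site they could affect has independently decided to wait. Dominating a sparse random set by an independent one is a familiar device [13], which has also been used for finitary codings [18].

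Let $R=\lceil6\sqrt{KN\ln n}\rceil$, and note that $R\ge3\ln n$. If $R>N$, the sites can learn all seeds in $O(R)$ rounds and output $X$. So assume $R\le N$. Call a contour *long* if it has at least $R$ edges, and *short* otherwise. Each site raises a flag independently with probability $q=n^{-3}$. Let $F$ be the set of flagged sites.

For each long contour $\gamma$, we fix a set $Q_\gamma$ of *guards* as follows. Cut each tooth into at most $2N/R$ paths of at most $R$ vertices. By Lemma 4, the $x$ coordinates of $\hat\gamma$ are covered by at most $5|\gamma|/R$ intervals of at most $R$ values. Choose one site from each product of a path and an interval. Every site of $\hat\gamma$ is then within distance $2R$ of a guard, and
$$|Q_\gamma|\le10KN|\gamma|/R^2,\qquad\text{so}\qquad q^{-|Q_\gamma|}\le e^{|\gamma|}.\tag{3}$$

Call a long contour *active* if one of its copies is alive at some time in $[-2R,0]$. Let $U$ be the union of the guard sets of the active contours.

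**Lemma 6.** *The copies of long contours can be coupled with the flags so that $U\subseteq F$.*

*Proof.* Long contours are active independently, each with probability at most $(2R+1)w(\gamma)$. By (2) and (3),
$$\sum_{\gamma\text{ long}}(2R+1)w(\gamma)q^{-|Q_\gamma|}\le(2R+1)e^{-R}\,\frac n{100}\le\frac13 .$$
Summing over the possible nonempty families of active contours gives
$$\sum_{A\ne\emptyset}P(U=A)\,q^{-|A|}\le\prod_{\gamma\text{ long}}\Big(1+(2R+1)w(\gamma)q^{-|Q_\gamma|}\Big)-1\le e^{1/3}-1<\frac12 .$$
Since $(1-q)^n\ge1/2$, every nonempty $A$ satisfies $P(U=A)\le q^{|A|}/2\le P(F=A)$.

If $F=A\ne\emptyset$, then with probability $P(U=A)/P(F=A)$ draw the long copies conditioned on $U=A$. In all other cases, draw them conditioned on $U=\emptyset$. The long copies then have their correct law. ∎

**The algorithm.** The sites generate the flags, the marks, and the copies of short contours. After $8R$ rounds, site $v$ outputs $X_v^R$ if both of the following hold:

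1. There is no flag within distance $7R$ of $v$.
2. Every lineage of $v$ that consists of short contours has length less than $R$.

Condition 2 can be checked in this time. A minimal lineage violating it has fewer than $2R$ edges in total, so it lies within distance $8R$ of $v$.

Every other site waits until it has learned all seeds. It draws the long copies from the coupling of Lemma 6, conditioned on $F$, and outputs $X_v$. All waiting sites make the same draw, using an unused part of one fixed site's seed.

### 5.4 Analysis

**Theorem 3.** *For every contour model on $G(K,N)$ and every choice of decorated labels, there are:*

1. *an $O(\log(n/\epsilon))$-round $\epsilon$-sampler for every $\epsilon\in(0,1)$;*
2. *a stabilizing sampler that takes $O(\log n)$ rounds with probability $1-O(n^{-2})$;*
3. *an exact sampler that takes $O(\sqrt{KN\log N})$ rounds with probability $1-O(n^{-2})$.*

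*Proof.* For the first claim, output $X_v^t$ with $t=\lceil\ln(n/\epsilon)\rceil$. By Lemma 5, the output equals $X$ with probability at least $1-\epsilon$.

For the second, let $v$ adopt $X_v^t$ in round $4t$, for $t=1,2,\dots$. Once $t$ is large enough, no contour is discarded, so the limit is $X$. With probability at least $1-n^{-2}$, no label changes after $t=\lceil3\ln n\rceil$.

For the third, use the algorithm of Section 5.3. For the analysis, draw the long copies even when no site waits. They have the correct law and are independent of the short copies and the marks. Hence $X$ has the correct law. We must show that a site $v$ that outputs early outputs $X_v$.

Suppose that some lineage of $v$ contains a long contour, and let $\gamma$ be the first one. By condition 2, the part of the lineage before $\gamma$ is empty or has length less than $R$. So this part lies within distance $4R$ of $v$, and all of its copies are born after time $-2R$. It follows that $\gamma$ is active and that $\hat\gamma$ has a site within distance $4R+1$ of $v$. Some guard of $\gamma$ is then within distance $6R+1\le7R$ of $v$. By Lemma 6 this guard is flagged, contradicting condition 1.

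Thus all lineages of $v$ consist of short contours and have length less than $R$, and so $X_v^R=X_v$. The probability that any site waits is at most $nq+ne^{-R}\le2n^{-2}$. ∎

**Theorem 4.** *Every contour model on $G(K,N)$ requires $\Omega(\sqrt{KN\log N})$ rounds. The implied constant depends only on $a$.*

*Proof.* Let $r=\lceil5\ln n\rceil$. A *segment* is a set of $r$ consecutive sites in a column other than $B$. It is *bad* if at least half of its spins are $-1$.

Fix a segment, and let $M$ be the total size of the contours $\gamma\in\Gamma(\sigma)$ for which $I(\gamma)$ meets it. If a site of the segment has spin $-1$, one of these contours has an edge in that site's layer. So a bad segment has $M\ge r/2$.

By (C1), any given family $J$ is contained in $\Gamma(\sigma)$ with probability at most $\prod_{\gamma\in J}w(\gamma)$, since removing $J$ leaves a compatible family. Together with (2), this gives
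$$E[e^M]\le\prod_{\gamma:\ I(\gamma)\text{ meets the segment}}\big(1+w(\gamma)e^{|\gamma|}\big)\le e^{r/100}.$$
Hence a segment is bad with probability at most $e^{-0.49r}\le n^{-2}$.

Now take any $m\le n$ segments. With probability at least $1/2$, none of them is bad. Reversing the spins outside $B$ maps these configurations injectively to configurations in which all $m$ segments are bad. By (C2),
$$\mu(\text{all $m$ segments are bad})\ge e^{-aN}/2.\tag{4}$$

Let $T=\lfloor c\sqrt{KN\ln N}\rfloor$ for a constant $c\le1/16$. Then $T\le N/16$, and $T\ge r$ for large $N$. For each $j$, take the segments that start at the sites $(j,8Ti,8Ti')$ with $1\le i,i'\le\lfloor N/(16T)\rfloor$. They are at pairwise distance greater than $6T$, and their number is
$$m\ge K\Big(\frac N{32T}\Big)^2\ge\frac N{1024\,c^2\ln N}.$$

Suppose that, with probability at least $1/2$, an exact sampler finishes or a certified sampler succeeds within $T$ rounds. Then Lemma 1 and (4) give $m\ln(m/4)\le aN+\ln4$. The left side is at least $(1-o(1))N/(1024c^2)$. This is a contradiction when $c$ is small enough in terms of $a$. ∎

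## 6 Results for Specific CSPs

As in [16], the Ising model with parameter $\beta>1$ gives a labeling in $\{+1,-1\}^V$ a factor $\beta$ for each edge whose endpoints agree. We pin $B$ to $+1$ with unary constraints.

**Theorem 5.** *Fix $\beta\ge e^{21}$, and let $1\le K\le N/\ln N$. The Ising model on $G(K,N)$ with $B$ pinned has an $O(\log(n/\epsilon))$-round $\epsilon$-sampler for every $\epsilon\in(0,1)$. It also has a stabilizing sampler that takes $O(\log n)$ rounds with high probability. Its exact complexity is $\Theta(\sqrt{KN\log N})$. In particular, the exact complexity is*

- *$\Theta(n^{1/4}\log^{1/2}n)$ on the square grid, where $K=1$;*
- *$\Theta((n\log n)^{1/3})$ when $K=\lfloor N/\ln N\rfloor$.*

*Proof.* Property (C1) holds with $w(\gamma)=\beta^{-|\gamma|}$. At most $2N$ edges leave $B$, so (C2) holds with $a=2\ln\beta$. Apply Theorems 3 and 4. The two special cases have $n=N^2$ and $n=\Theta(N^3/\log N)$. ∎

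The hardcore model with fugacity $\lambda$ gives an independent set of size $i$ weight $\lambda^i$. Here no pinning is needed.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all fixed $\Delta\ge6$ and $\lambda\ge C/\Delta$. For $1\le K\le N/\ln N$, there is a bipartite graph with $\Theta(KN^2)$ vertices and degree at most $\Delta$ on which the hardcore model satisfies all the bounds of Theorem 5.*

*Proof.* First let $\lambda\ge\lambda_0=2e^{189}$. We use the known encoding of the Widom–Rowlinson model as a hardcore model (see [5]). The graph $H$ has a vertex $v^+$ for every site $v$ of $G=G(K,N)$, and a vertex $v^-$ for every site outside $B$. Join $u^+$ to $v^-$ whenever $u$ and $v$ are equal or adjacent. Then $H$ is bipartite and has degree at most $6$.

The network $G$ can simulate $H$ with no slowdown. Conversely, if $u$ and $v$ are adjacent sites, then $u^+$ and $v^+$ are within distance $6$ in $H$. So $H$ can simulate $G$ with constant slowdown.

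Given an independent set of $H$, call a site *empty* if no vertex belonging to it is occupied. Give each nonempty site the sign of its occupied vertex. Give each empty site the sign $+1$ if it lies in $B$, and an independent uniform sign otherwise. This defines a random configuration $\sigma$. An exact or certified sampler for the hardcore model yields one for $\sigma$ in the same number of rounds.

Let $Z$ be the set of empty sites. The pair $(\sigma,Z)$ has weight $\lambda^{|V\setminus Z|}2^{-|Z\setminus B|}$ if $Z$ *covers* the edges on which $\sigma$ disagrees, meaning that it contains an endpoint of each. Otherwise the weight is zero.

Let $Z_0$ contain each site independently, with probability $1/(\lambda+1)$ on $B$ and $1/(2\lambda+1)$ elsewhere. Distinct contours of $\sigma$ share no endpoint. So the probability of $\sigma$ is proportional to
$$P(Z_0\text{ covers all contours of }\sigma)=\prod_{\gamma\in\Gamma(\sigma)}w(\gamma),\qquad w(\gamma)=P(Z_0\text{ covers }\gamma).$$

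A contour $\gamma$ contains a matching with at least $|\gamma|/9$ edges. Hence $w(\gamma)\le(2/\lambda)^{|\gamma|/9}\le e^{-21|\gamma|}$, which is (C1). If $Z_0$ covers the contours of $\sigma$, then $Z_0\cup B$ covers those of the reversed configuration. Conditioned on $B\subseteq Z_0$, the set $Z_0$ has the law of $Z_0\cup B$, and $P(B\subseteq Z_0)=(\lambda+1)^{-N}$. This gives (C2) with $a=\ln(1+\lambda)$. Theorem 4 now gives the lower bound.

For the upper bounds, mark each contour $\gamma$ with a sample of $Z_0$ on its endpoints, conditioned on covering $\gamma$. Mark each site with an unconditioned sample of its membership in $Z_0$. A site that is an endpoint of a contour of $\sigma$ reads whether it is empty from that contour's mark. Every other site reads this from its own mark. This produces the correct law of $Z$ given $\sigma$. The state of each site is therefore a decorated label, and Theorem 3 applies.

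Finally, let $C=12\lambda_0$, let $\lambda\ge C/\Delta$, and put $d=\lfloor\Delta/6\rfloor\ge\Delta/12$. Replace each vertex of $H$ by $d$ nonadjacent twins and each edge by a complete bipartite graph. The new graph has degree at most $\Delta$. The vertices of $H$ that have an occupied twin follow the hardcore model on $H$ with fugacity $(1+\lambda)^d-1\ge d\lambda\ge\lambda_0$. Given this set, the twins of different vertices are filled in independently. So samplers for the two graphs convert into each other with constant slowdown. ∎

## 7 Conclusion

The results of [16] cannot be extended to all weighted local CSPs that have fast approximate samplers. Exact sampling with final outputs must reproduce events that are too rare to affect approximate sampling, and this can take polynomially many rounds. Two questions remain open.

For the hardcore model on bounded-degree graphs with $O(\log(n/\epsilon))$-round approximate samplers, we have shown that the worst exact complexity lies between $n^{1/3}$ and $n^{1/2}$, up to logarithmic factors. Which exponent is correct? Our example with exponent $1/2$ uses equality constraints.

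The constant $C$ in Theorem 6 is very large, and we made no attempt to optimize it. Does a polynomial separation occur at every fugacity above the uniqueness threshold $(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$? By [8, 11], none occurs below it.
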